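\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Halve}{\mathsf{Halve}}
\newcommand{\Sieve}{\mathsf{Sieve}}

\title{Inference-Time Amplification Without Independent Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a weak pairwise judge be amplified when asking it again does not help?
Sunkaraneni et al.\ showed that a proposer with coverage $\alpha$ and a judge
with edge $\sigma$ yield a reliable $L$-step reasoner, provided that repeated
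votes are independent. We remove that hypothesis. Our judge needs a conditional
edge only the first time it sees a given pair of one sound and one unsound
candidate. All its other answers may be adversarial and may depend on the whole
history. Distinct sound proposals take the place of repeated votes, and a
polynomial-time spectral rule takes the place of the Copeland tournament. If the
first $r\le\sigma^{-2}$ looks at each pair can be trusted, failure probability
$\delta$ costs
\[
\Theta\!\left(\frac{L\ell}{\alpha r\sigma^2}\right)\text{ proposals}
\quad\text{and}\quad
\Theta\!\left(\frac{L\ell\,(\alpha^{-1}+\ell)}{r\sigma^4}\right)\text{ comparisons},
\qquad \ell=\log\frac L\delta ,
\]
once $\ell\ge\log(1/\alpha)+\log^2(1/\sigma)$. For smaller $\ell$ our bounds
match up to factors polylogarithmic in $1/(\alpha\sigma)$. The term $\ell^2$ is
caused by the judge's memory and disappears for a stateless judge.
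\end{abstract}

\section{Introduction}

A judge that prefers the wrong answer once may prefer it every time. A
deterministic judge certainly will, and a judge that keeps a context may also be
swayed by its verdicts on other pairs. This paper asks:
\begin{center}
\textit{Does a weak local edge still suffice when votes are not independent?\\
What is the optimal cost of amplifying it?}
\end{center}

Our starting point is the main theorem of Sunkaraneni, Beneventano, Neumarker,
Poggio and Galanti \citep{source}. Their committee draws $k$ proposals, applies
$m$ critic calls of edge $\beta$ to each, takes $r$ comparator votes of edge
$\sigma$ on each surviving pair, and follows a Copeland winner. One step fails
with probability at most
\begin{equation}\label{eq:source}
\Pbb(\text{no sound proposal})+k^2(1-\beta)^me^{-2r\sigma^2},
\end{equation}
and these errors add over $L$ steps. Both decaying factors come from the
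independence of repeated calls. When the judges repeat their first answers, the
bound stays at $m=r=1$ and is vacuous for weak edges. Repetition also saturates
in their experiments: a comparator-only selector resolves $76.16\%$ of SWE-bench
Verified with three votes per pair and $75.89\%$ with fifteen.

One would like to replace many votes on one pair by one vote on each of many
pairs. The difficulty is that nothing is promised about two sound candidates, or
about two unsound ones. Those verdicts can be far stronger than the edge
$\sigma$, so win counts can point the wrong way. We show how to neutralize them
without knowing which pairs they are.

{\bf Contributions.\enspace}
\begin{enumerate}[leftmargin=2em,label=(\roman*),nosep]
\item \textbf{Amplification needs no repeated votes.}
We give a selector that uses no critic, never compares a pair twice, and fails
with probability at most
\[
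\Pbb(\text{fewer than $n$ distinct sound proposals})+e^{-c\sigma^2n}
\]
once $\sigma^2n$ exceeds a polylogarithmic threshold
(Theorem~\ref{thm:local}). It assumes neither independence nor transitivity.

\item \textbf{We determine the optimal resources over $L$ steps.}
Corollary~\ref{cor:global} and Theorem~\ref{thm:lower} give the rates in the
abstract. One protocol attains both, and the lower bounds allow arbitrary
adaptivity and backtracking.

\item \textbf{Memory in the judge changes the scaling law.}
Fix $\alpha$, $\sigma$ and $r\le\sigma^{-2}$. The best guaranteed one-step error
with $T$ comparisons is $e^{-\Theta(\sqrt T)}$. For a stateless judge, $T$
expected comparisons give error $e^{-\Omega(T)}$
(Proposition~\ref{prop:stateless}).
\end{enumerate}

\section{Related Work}

{\bf Provable test-time scaling.\enspace}
We take the search framework, the split into coverage and selection error, and
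the composition over steps from \citep{source}. Chen et al.\ \citep{chen}
analyze knockout tournaments under the same kind of edge. With independent
repeats, knockouts are much cheaper than comparing all pairs, as in classical
noisy maximum finding \citep{feige}. The single-vote case of their Theorem~2.4 is
the closest earlier guarantee we know that never repeats a pair. It uses
$(\alpha\delta)^{-\Theta(1/\sigma)}$ candidates for one step, whereas our bound
is polynomial in $1/\alpha$, $1/\sigma$ and $\log(1/\delta)$. Their league
algorithm assumes a gap in average win rates, which a pairwise edge does not
imply.

{\bf Persistent and adversarial comparisons.\enspace}
Sorting and maximum finding without resampling are studied in
\citep{bm,gllp,ags}. In those noise models the items are totally ordered, and
every pair independently favors the better item. In the imprecise-comparison
model \citep{afhn}, close pairs are answered arbitrarily but distant pairs are
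answered exactly. We face both obstacles together: verdicts within a class are
arbitrary, and verdicts across classes are weak and cannot be resampled.

{\bf Semi-random oracles.\enspace}
Replacing independence by a bound on conditional probabilities goes back to
Santha and Vazirani \citep{sv}. Clustering with a persistent faulty oracle was
introduced in \citep{ms} and extended to adaptive semi-random noise in
\citep{dmt}. That oracle says whether two items share a class, which is the
information our selector lacks. Our last stage, a test against a nearly pure
reference set, is a standard device in that literature.

{\bf Online matrix methods.\enspace}
We lift an unknown cut to a positive semidefinite matrix, as in online matrix
prediction \citep{hks,christiano}. We control the matrix with the barrier
potential of Batson, Spielman and Srivastava \citep{bss}, which \citep{alo}
interprets as a regret bound. Our rounding of average ranks is a relative of the
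factor-two argument in \citep{balcan}. The new ingredient is an update whose
first-order effect on the barrier cancels for \emph{either} verdict.

\section{Committee Search with Dependent Judges}
\label{sec:framework}

We recall the part of the model of \citep{source} that we need.

\begin{definition}[Valid-state system]
A task has a countable set of states, some of them \emph{valid}, and actions that
move between states. The initial state is valid. Each valid state has a rank in
$\{0,\dots,L\}$. Valid states of rank zero are \emph{terminal}, and their outputs
pass a hidden verifier. An action at a valid nonterminal state is \emph{sound}
(progressing-sound in \citep{source}) if it leads to a valid state of smaller
rank.
\end{definition}

A proposer call returns a \emph{candidate}: an action, possibly with extra data
attached. A comparator call on two distinct candidates at one state returns
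$Y(a,b)=-Y(b,a)\in\{\pm1\}$, where $+1$ means that $a$ wins. The \emph{history}
consists of all earlier calls and answers, the coins the protocol has tossed, and
the soundness of all candidates proposed so far. The protocol does not observe
soundness, and its new coins are independent of the history.

Throughout, $0<\sigma\le1/4$ and logarithms are natural. The letters $c,C$ denote
positive absolute constants that may change between occurrences. Both assumptions
below concern valid nonterminal states only.

\begin{assumption}[$(\alpha,n)$-coverage]\label{ass:cover}
Until $n$ distinct sound candidates have appeared at a state, each proposer call
there returns a new sound candidate with probability at least $\alpha$, given the
history.
\end{assumption}

\begin{assumption}[Edge on the first $r$ looks]\label{ass:edge}
If $a$ is sound and $b$ is unsound, then on each of the first $r$ calls on
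$\{a,b\}$, candidate $a$ wins with probability at least $\frac12+\sigma$, given
the history.
\end{assumption}

The coverage and identifiability assumptions of \citep{source} imply ours for
every $n$ and $r$. Choose a random member of their proposer portfolio, attach a
serial number to each proposal, and run their comparator with fresh coins. Then
$\alpha$ is their $\alpha_0$ divided by the portfolio size.

The converse fails. With $r=1$, the judge may be permanently wrong on a random
$\frac12-\sigma$ fraction of the sound--unsound pairs. A judge that answers
identical texts identically gains nothing from serial numbers, so for such a
judge Assumption~\ref{ass:cover} asks for real diversity among the proposals.

\section{Identifiability Without Repetition}
\label{sec:identify}

The weaker assumptions require a different selector.

\begin{proposition}[Copeland selection can fail]\label{prop:copeland}
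There is a one-step task satisfying Assumptions~\ref{ass:cover}
and~\ref{ass:edge} with $\alpha=\sigma=1/10$, $r=1$ and every $n$, on which the
Copeland winner among $k$ proposals is unsound with probability tending to one as
$k\to\infty$. This holds however many votes are taken per pair.
\end{proposition}

Our replacement keeps half of a set $V$ of $N\ge2$ candidates. Call a pair
\emph{used} once it has been compared, in this or any earlier subroutine. For
$a,b\in V$, let $F_{ab}$ and $P_{ab}$ be the symmetric $V\times V$ matrices with
\[
x^\top F_{ab}x=x_a(x_a-x_b),\qquad x^\top P_{ab}x=x_a^2+x_b^2 .
\]
On the indicator of a set $H$, the first form equals one if $a\in H$ and
$b\notin H$, and zero otherwise. Write $\langle A,A'\rangle=\tr(AA')$.

{\bf The procedure $\Halve(V,\eps)$.\enspace}
Let $1/\sigma$ and $1/\eps$ be positive integers, and put
\[
\eta=\frac{\sigma\eps^3}{40},\qquad \zeta=\frac{20\eta^2}{\eps},\qquad
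d=\frac{40}{\sigma^2\eps^4},\qquad D=\frac d\eps .
\]
Start with $B=I$ and perform $Nd/2$ steps of the following kind.
\begin{enumerate}[leftmargin=2em,nosep]
\item Set $R=B^{-1}$ and $X=R^2$. \emph{Flag} $v$ for this step if
$R_{vv}>1/\eps$, or $v$ has taken part in $D$ active steps of this call, or $v$
lies in more than $\eps N$ used pairs inside $V$. Rank the flagged candidates on
top, and the others below them by decreasing $X_{vv}$.
\item Draw a uniform pair from $V$. Call its higher-ranked member $a$ and the
other $b$. The step is \emph{active} if neither is flagged and the pair is
unused. An inactive step ends here.
\item Put $z_{ab}=\langle X,F_{ab}\rangle$ and $z_{ba}=\langle X,F_{ba}\rangle$,
so that $z_{ab}-z_{ba}=X_{aa}-X_{bb}\ge0$. If $z_{ba}\le0$, set $G=F_{ba}$.
Otherwise round $z_{ba}/z_{ab}$ down to a multiple $\kappa\in[0,1]$ of $\eta$,
compare the pair, and set
\[
G=Y(b,a)\,(F_{ba}-\kappa F_{ab}).
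\]
\item Replace $B$ by $B-\eta G+\zeta P_{ab}$.
\end{enumerate}
Return the $\lfloor N/2\rfloor$ candidates with the best average position over
the $Nd/2$ rankings.

Call a set $H\subseteq V$, determined by the history at the start of the call,
\emph{favored} if each first verdict $Y(a,b)$ with $a\in H$ and
$b\in V\setminus H$ has conditional mean at least $2\sigma$. The sound candidates
are favored. If all verdicts are negated, the unsound candidates are favored.

\begin{lemma}[Halving separates the classes]\label{lem:halve}
Let $H$ be favored, let $\xi>0$, and let $W=\Halve(V,\eps)$. Except with
probability $e^{-\xi}$, either more than $\eps^2N^2/2$ pairs inside $V$ are used
by the end of the call, or
\[
|H\setminus W|\cdot|W\setminus H|\le12\,\eps N\,(|H|+\xi).
\]
\end{lemma}

The choice of $\kappa$ makes $\langle X,G\rangle$ essentially zero whatever the
judge says. This keeps $B$ positive definite, which caps the total of
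$\mathbf 1_H^\top G\mathbf 1_H$ for every set $H$ at once. For the favored set,
pairs within a class contribute exactly zero. Correctly ranked pairs contribute a
nonnegative amount in expectation, and misranked pairs contribute at least
$\sigma$. Hence few pairs are misranked.

\section{Local-to-Global Amplification}
\label{sec:amplify}

For an integer $w$ with $1\le w<|V|$, the procedure $\Sieve(V,w)$ halves $V$
until at most $w$ candidates remain. The number $J$ of halvings depends only on
$|V|$ and $w$, and the $j$th halving uses
\[
\eps_j=\frac1{4000\min\{j,\,J+1-j\}^2}.
\]
The output has between $w/2$ and $w$ members.

{\bf Selection protocol.\enspace}
At a state $s$, the protocol $\Pi_{k,n}$ makes $k$ proposer calls and lets $V_0$
be the set of distinct candidates. It gives up if $|V_0|<n$. Otherwise it sets
$K=\lceil\log_2(1/\sigma)\rceil$ and runs three stages.
\begin{enumerate}[leftmargin=2em,nosep]
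\item \emph{Enrich.} Let $V_1=\Sieve(V_0,\lfloor n/2\rfloor)$.
\item \emph{Purify.} Put $w=\lfloor|V_1|/(8K)\rfloor$. Starting from $V_1$,
repeat $4K$ times: run $\Sieve(\cdot,w)$ on the current set with negated
verdicts, and delete its output. Call the remaining set $V_2$.
\item \emph{Select.} Delete every candidate that lies in more than $|V_2|/8$ used
pairs inside $V_2$, giving up if none is left. Compare all unused pairs among the
rest. Return a candidate of largest \emph{margin}, meaning wins minus losses in
this stage.
\end{enumerate}

Conditional on the history upon reaching $s$, let $\eps_{\mathrm{prop}}(k,n;s)$
be the probability that $V_0$ has fewer than $n$ sound members. Let
$\eps_{\mathrm{loc}}(s)$ be the probability that the protocol does not return a
sound candidate.

\begin{theorem}[Local error decomposition without repetition]\label{thm:local}
There is an absolute constant $C_0$ with the following property. Suppose
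Assumption~\ref{ass:edge} holds with $r=1$, $1/\sigma$ is an integer, $k\ge n$,
and
\begin{equation}\label{eq:threshold}
\sigma^2n\ge C_0\bigl(\log k+\log^2(1/\sigma)\bigr).
\end{equation}
Then
\[
\eps_{\mathrm{loc}}(s)\le\eps_{\mathrm{prop}}(k,n;s)+e^{-\sigma^2n/2000}.
\]
The protocol never compares a pair twice, always makes $O(k/\sigma^2+n^2)$
comparisons, and runs in time polynomial in $k$.
\end{theorem}

The number $n$ of distinct sound candidates now stands where the number of
independent votes stood in \eqref{eq:source}. To pass to trajectories, and to use
further trusted looks when they exist, put
\[
\ell=\log\frac L\delta,\qquad
\lambda=\ell+\log\frac1\alpha+\log^2\frac{2}{\sigma\sqrt r}.
\]

\begin{corollary}[Global amplification]\label{cor:global}
Let $1\le r\le\sigma^{-2}$, $0<\delta<1$ and
$n=\lceil C_1\lambda/(r\sigma^2)\rceil$, where $C_1$ is a large absolute
constant. Under Assumptions~\ref{ass:cover} and~\ref{ass:edge}, a polynomial-time
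protocol reaches a terminal state with probability at least $1-\delta$. In the
worst case it uses
\[
O\!\left(\frac{L\lambda}{\alpha r\sigma^2}\right)\text{ proposals}
\qquad\text{and}\qquad
O\!\left(\frac{L\lambda\,(\alpha^{-1}+\lambda)}{r\sigma^4}\right)\text{ comparisons}.
\]
\end{corollary}

In the setting of \citep{source} we may take $r=\lfloor\sigma^{-2}\rfloor$. The
comparison count is then $O(L\sigma^{-2}\lambda(\alpha^{-1}+\lambda))$, against
order $L\sigma^{-2}\lambda\,\alpha^{-2}\ell^2$ for the allocation given there.
Knockouts also beat that allocation when votes are independent. The main point of
the corollary is that it continues to hold down to $r=1$.

\section{Resource Limits and Judge Memory}
\label{sec:lower}

A \emph{black-box protocol} sees candidates only as names. It may call the
proposer at any state it has built, compare any two candidates proposed at the
same state, and backtrack freely. It outputs a path of proposed actions. It has
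no critic and cannot call the hidden verifier.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $L,r\ge1$, $0<\alpha,\sigma\le1/4$ and $0<\delta\le10^{-5}$. There is a task
of depth $L$ satisfying Assumption~\ref{ass:cover} for every $n$, and
Assumption~\ref{ass:edge}, on which every black-box protocol with failure
probability at most $\delta$ makes, in expectation, at least
\[
c\,\frac{L\ell}{\alpha r\sigma^2}\text{ proposals}
\qquad\text{and}\qquad
c\,\frac{L\ell\,(\alpha^{-1}+\ell)}{r\sigma^4}\text{ comparisons}.
\]
\end{theorem}

The hard judge examines only the candidate with the worse record. Evidence about
a promising candidate can then be obtained only from opponents that are at least
as promising. Certifying one action takes about $\ell/(r\sigma^2)$ such
opponents, and each costs about $(\alpha^{-1}+\ell)/\sigma^2$ comparisons to
produce. In this task an $\alpha$ fraction of proposals is sound. So the first
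bound also shows that order $\ell/(r\sigma^2)$ distinct sound candidates per step
are needed.

For $r\le\sigma^{-2}$, Corollary~\ref{cor:global} and Theorem~\ref{thm:lower}
agree up to constants when $\ell\ge\log(1/\alpha)+\log^2(1/\sigma)$. Otherwise
they agree up to factors polylogarithmic in $1/(\alpha\sigma)$. In particular,
the best guaranteed one-step error with $T$ comparisons is
\[
\exp\Bigl(-\Theta\bigl(\min\{\alpha r\sigma^4T,\ \sigma^2\sqrt{rT}\}\bigr)\Bigr)
\]
whenever the minimum exceeds $C(\log(1/\alpha)+\log^2(1/\sigma))$.

{\bf Stateless judges.\enspace}
The square-root regime arises only because the judge can react to the protocol.

\begin{proposition}[A fixed table of verdicts]\label{prop:stateless}
In Theorem~\ref{thm:local}, suppose also that, given $V_0$, first verdicts are
read from a random table independent of the selector's coins. Then the same error
bound can be attained with $O((k+n\log(1/\sigma))/\sigma^2)$ expected
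comparisons.
\end{proposition}

With the choices of Corollary~\ref{cor:global} at $r=1$, this gives
$O(L\lambda\sigma^{-4}(\alpha^{-1}+\log(1/\sigma)))$ expected comparisons, which
is linear in $\log(L/\delta)$.

\section{Discussion and Limitations}

Independent votes are one source of fresh evidence, and distinct sound proposals
are another. The second suffices alone, even when the judge behaves adversarially
on every pair for which no edge is promised.

The results are theoretical, and the constants are far too large for deployment.
We have not determined whether the additive terms in $\lambda$ are necessary, and
we do not claim matching bounds for $r>\sigma^{-2}$. The lower bound uses a
history-dependent judge and excludes critics. Finally,
Assumption~\ref{ass:edge} allows errors that persist on a \emph{pair}. It does
not allow an unsound \emph{candidate} that fools the judge against all opponents.

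\appendix

\section{Proofs}

\subsection{Identifiability Without Repetition}

\subsubsection{Proof of Proposition~\ref{prop:copeland}}

\begin{proof}
Let each proposal be new, and independently sound with probability $0.1$. Of two
unsound candidates, the earlier one wins. All other first verdicts are
independent. They are fair between sound candidates, and a sound candidate beats
an unsound one with probability $0.6$. Later calls repeat the first verdict.

By Hoeffding's inequality and a union bound, the following holds with probability
tending to one. The first unsound candidate wins a fraction
$0.9+0.1\cdot0.4+o(1)=0.94+o(1)$ of its pairs, and every sound candidate wins a
fraction $0.9\cdot0.6+0.1\cdot0.5+o(1)=0.59+o(1)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:halve}}

\begin{proof}
Write $h=|H|$ and $T=Nd/2$. The parameters satisfy
\[
\eta\le\frac{\eps}{40},\qquad \zeta\le\frac\eta2,\qquad \zeta D=\frac12,\qquad
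\eta^2d\le\frac1{40},\qquad \eta\sigma d=\frac1\eps .
\]

\emph{Step 1: whatever the verdicts, $B\succ0$ and $\tr B^{-1}\le N$ at all
times.}
This holds initially. Consider an active step, and put $P=P_{ab}$ and
$\Lambda=\eta G-\zeta P$. The absolute row sums of $G$ are at most $3/2$, so
$\|\Lambda\|\le2\eta$. Also $\Lambda=P\Lambda P$. Since $a$ and $b$ are
unflagged, $\|PRP\|\le R_{aa}+R_{bb}\le2/\eps$.

It follows that $M=R^{1/2}\Lambda R^{1/2}$ has norm at most
$4\eta/\eps\le1/10$. Hence $B-\Lambda=B^{1/2}(I-M)B^{1/2}\succ0$. From
$(I-M)^{-1}\preceq I+M+2M^2$ we get
\[
\tr(B-\Lambda)^{-1}-\tr R\le\langle X,\Lambda\rangle+2\langle X,\Lambda R\Lambda\rangle .
\]
Here $\Lambda R\Lambda=\Lambda(PRP)\Lambda\preceq(8\eta^2/\eps)P$. If
$z_{ba}\le0$, then $\langle X,G\rangle\le0$. Otherwise, for either verdict,
\[
\langle X,G\rangle\le|z_{ba}-\kappa z_{ab}|\le\eta z_{ab}\le\tfrac32\eta\langle X,P\rangle .
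\]
The trace therefore changes by at most
$(\frac32\eta^2-20\eta^2/\eps+16\eta^2/\eps)\langle X,P\rangle\le0$.

\emph{Step 2: few active steps draw a misranked pair.}
Let $g_t=\mathbf 1_H^\top G\mathbf 1_H$ if step $t$ is active, and $g_t=0$
otherwise. The final matrix satisfies $\mathbf 1_H^\top B\mathbf 1_H\ge0$, and no
candidate takes part in more than $D$ active steps. Thus
\begin{equation}\label{eq:cap}
\eta\sum_tg_t\le h+\zeta Dh=\tfrac32h .
\end{equation}
Condition on the history and the drawn pair. An active step has three cases.
\begin{itemize}[leftmargin=2em,nosep]
\item If $a\notin H$ and $b\in H$, then $g_t$ is $1$ or $Y(b,a)$, with mean at
least $\sigma$.
\item If $a\in H$ and $b\notin H$, then $g_t$ is $0$ or $\kappa Y(a,b)$, with
nonnegative mean.
\item Otherwise $g_t=0$.
\end{itemize}
Let $p_t$ be the probability, given the history before the draw, that step $t$ is
active and in the first case. We have $|g_t|\le1$, and the pair has exactly one
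member in $H$ with probability at most $2h/N$. Since $e^{-u}\le1-u+u^2$ for
$|u|\le1$, the conditional mean of $e^{-\eta g_t}$ is at most
$\exp(-\eta\sigma p_t+2\eta^2h/N)$. Apply Markov's inequality to the resulting
supermartingale and use \eqref{eq:cap}. Except with probability $e^{-\xi}$,
\begin{equation}\label{eq:mistakes}
\eta\sigma\sum_tp_t\le\eta\sum_tg_t+\eta^2dh+\xi\le2h+\xi .
\end{equation}

\emph{Step 3: the rankings have few inversions.}
Assume \eqref{eq:mistakes}, and that at most $\eps^2N^2/2$ pairs inside $V$ are
used by the end of the call. Each of the three flagging rules then catches at
most $\eps N$ candidates at any step. The first does so by Step~1, the second
because $2T/D=\eps N$, and the third by the bound on used pairs.

Let $I_t$ count the pairs in which some $a\notin H$ is ranked above some
$b\in H$ at step $t$. At most $3\eps Nh$ of them have $a$ flagged. In the others
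$b$ is unflagged too, so at most $\eps Nh$ of them are used. Each remaining pair
gives an active step if drawn. Hence $I_t\le4\eps Nh+p_tN^2/2$, and
\[
\Delta:=\frac1T\sum_tI_t\le4\eps Nh+\frac Nd\sum_tp_t
\le4\eps Nh+\eps N(2h+\xi)\le6\eps N(h+\xi).
\]

\emph{Step 4: rounding.}
Let $\rho(v)$ be the average position of $v$, where position $1$ is the top.
Every set $Q$ has $\sum_{v\in Q}\rho(v)\ge|Q|(|Q|+1)/2$, and
$\sum_{v\in H}\rho(v)=h(h+1)/2+\Delta$. Put $x=|H\setminus W|$ and
$y=|W\setminus H|$; we may assume both are positive. Taking $Q=H\cap W$ and
$Q=H\cup W$ gives
\[
\frac1x\sum_{v\in H\setminus W}\rho(v)\le h+\frac{1-x}2+\frac\Delta x,
\qquad
\frac1y\sum_{v\in W\setminus H}\rho(v)\ge h+\frac{1+y}2-\frac\Delta y .
\]
By the choice of $W$, the second average is at most the first. So
$(x+y)/2\le\Delta(x+y)/(xy)$, that is, $xy\le2\Delta$.
\end{proof}

\subsection{Local-to-Global Amplification}

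\subsubsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Condition on the history after the proposals, and suppose $V_0$ has at least $n$
sound members. It suffices to bound the conditional failure probability by
$e^{-\sigma^2n/2000}$. The sizes of all inputs to $\Halve$ are now fixed. The
constants $c,C$ below do not depend on $C_0$.

Put $N_i=|V_i|$ and $\xi=\sigma^2n/1000$. We have $K\ge2$ and
$\sigma^2K\le1/4$. For large $C_0$,
\[
\frac n5\le N_1\le\frac n2,\qquad N_2\ge\frac{N_1}2\ge\frac n{10},\qquad
w\ge\frac{N_1}{9K}\ge\frac n{45K}\ge4\xi .
\]

\emph{Step 1: no large set contains many used pairs.}
In any sieve, the input to the $j$th of $J$ halvings has size $N'>2^{J-j}w$. Its
accuracy parameter therefore satisfies
\begin{equation}\label{eq:eps}
1/\eps_j\le4000\bigl(1+\log_2(N'/w)\bigr)^2\le C(N'/w)^{1/8}.
\end{equation}
So it draws at most $C\sigma^{-2}N'(N'/w)^{1/2}$ pairs.

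Fix $Q\subseteq V_0$ of size $N>w$, and let $Z_Q$ count the draws in the first
two stages that fall inside $Q$. A draw from a set of size $N'$ does so with
conditional probability at most $\min\{1,(N/N')^2\}$. Within a sieve the sizes
$N'$ decrease geometrically, and there are $4K+1$ sieves. These probability
bounds therefore sum to at most $\mu=CK\sigma^{-2}N(N/w)^{1/2}$. Hence
$\Ebb e^{Z_Q}\le e^{2\mu}$, and
\[
\Pbb\bigl(Z_Q>2\mu+N(1+\log k)\bigr)\le(ek)^{-N}.
\]
There are at most $k^N$ sets of size $N$. So, except with probability $e^{-w}$,
every such $Q$ satisfies
\[
\frac{Z_Q}{N^2}\le\frac{C(K\sigma^{-2}+\log k)}{w}\sqrt{\frac wN}
\le\frac{C(K^2+\log k)}{\sigma^2n}\sqrt{\frac wN}
\le\frac C{C_0}\sqrt{\frac wN}.
\]
Only drawn pairs are compared in these stages. Take $C_0$ large. By
\eqref{eq:eps}, the first alternative of Lemma~\ref{lem:halve} then never occurs.
Also, $V_2$ contains at most $N_2^2/128$ used pairs when the last stage begins.

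There are at most $(4K+1)\log_2k$ halvings. Except with further probability
$(4K+1)(\log_2k)e^{-\xi}$, the inequality of Lemma~\ref{lem:halve} holds in all
of them. We assume these events in Steps~2--4.

\emph{Step 2: the effect of a sieve.}
We claim that a sieve whose input has $h$ members of the favored set $H$ returns
a set $W$ with
\begin{equation}\label{eq:sieve}
|W\cap H|\ge\min\{h/2,\ \tfrac{15}{16}|W|\}-\xi/2 .
\end{equation}
Let $W_j$ be the set after $j$ halvings, and $h_j=|W_j\cap H|$. Call halving $j$
\emph{pure} if $h_j\ge\frac{15}{16}|W_j|$. If it is not pure, then
$|W_j\setminus H|>|W_j|/16\ge|W_{j-1}|/48$, and Lemma~\ref{lem:halve} gives
\[
h_j+\xi\ge(1-576\eps_j)(h_{j-1}+\xi).
\]
Since $\sum_j576\eps_j\le(576/4000)(\pi^2/3)<1/2$, any product of these factors
is at least $1/2$. If no halving is pure, then $h_J\ge(h-\xi)/2$. If the last
pure halving is $j<J$, then $h_J\ge(h_j-\xi)/2\ge\frac{15}{16}|W_J|-\xi/2$,
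because $|W_j|\ge2|W_J|$. If halving $J$ is pure, the claim is immediate.

\emph{Step 3: $V_2$ is almost entirely sound.}
Let $u$ be the number of unsound members of the current set. Apply
\eqref{eq:sieve} to the sound candidates in the first stage. Since
$h/2\ge n/2\ge N_1$, the second stage starts with
\[
u\le N_1/16+\xi/2\le9Kw/16+w/8 .
\]
Now apply \eqref{eq:sieve} to the unsound candidates in each round of the second
stage. The round either lowers $u$ by at least $15w/32-\xi/2\ge w/3$, or lowers
it to at most $(u+\xi)/2$. The first outcome occurs at most $27K/16+3/8\le2K$
times. So $\max\{u-\xi,0\}$, which never increases, is at least halved in $2K$ or
more rounds. At the end,
\[
u\le\xi+4^{-K}N_1/16\le\sigma^2N_2/100+\sigma^2N_2/8\le\sigma N_2/4 .
\]

\emph{Step 4: selection.}
The last stage deletes at most $N_2/8$ candidates, by Step~1. Condition on the
history at its start, and fix a remaining unsound candidate $b$. It is compared
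for the first time with at least $N_2-N_2/8-N_2/8-u\ge N_2/2$ sound candidates,
and with at most $N_2$. The conditional means of these verdicts sum to at most
$-\sigma N_2$. Unsound opponents add at most $u\le\sigma N_2/4$ to its margin. By
the Azuma--Hoeffding inequality for variables in $[-1,1]$,
\begin{equation}\label{eq:margin}
\Pbb\bigl(\text{margin of }b\ge-\sigma N_2/4\bigr)
\le e^{-\sigma^2N_2/8}\le e^{-\sigma^2n/80}.
\end{equation}
The margins sum to zero, so the largest is nonnegative. The output is therefore
sound unless the event in \eqref{eq:margin} occurs for some $b$. The total
failure probability is at most
\[
e^{-w}+(4K+1)(\log_2k)e^{-\xi}+ne^{-\sigma^2n/80}.
\]
By \eqref{eq:threshold}, this is at most $e^{-\sigma^2n/2000}$ for large $C_0$.

\emph{Step 5: resources.}
Whatever the verdicts, a sieve on $V$ has at most
$C\sigma^{-2}|V|\sum_jj^82^{-j}=O(|V|/\sigma^2)$ steps. The first stage thus
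makes $O(k/\sigma^2)$ comparisons. The later stages compare distinct pairs of
$V_1$, so they make at most $n^2$. Finally, $1/\sigma$ and every $1/\eps_j$ are
polynomially bounded in $k$. The entries of $B$ have polynomially bounded
numerators over a common polynomially bounded denominator, so each step can be
computed exactly in polynomial time.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:global}}

\begin{proof}
Let $r'=2j+1$ be the largest odd integer at most $r$, so $r'\ge r/2$. Replace
each verdict by the majority of $r'$ calls. On an unused sound--unsound pair, the
number of correct calls stochastically dominates
$\mathrm{Bin}(r',\frac12+\sigma)$, given the history. For $0\le t\le\sigma/2$,
\[
\frac{d}{dt}\Pbb\bigl(\mathrm{Bin}(r',\tfrac12+t)>j\bigr)
=r'\binom{2j}{j}4^{-j}(1-4t^2)^j\ge\frac{r'}{\sqrt{2r'}}\cdot\frac12\ge\frac{\sqrt r}4 .
\]
Here we used $\binom{2j}j\ge4^j/\sqrt{2r'}$ and $4jt^2\le r\sigma^2/2\le1/2$. The
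majority thus has edge at least $\sigma\sqrt r/8$. It satisfies
Assumption~\ref{ass:edge} for one look, with edge
$\sigma'=1/\lceil8/(\sigma\sqrt r)\rceil\ge\sigma\sqrt r/9$.

Run $\Pi_{k,n}$ with edge $\sigma'$ and $k=\lceil2n/\alpha\rceil$ for at most $L$
steps. Assumption~\ref{ass:cover} and the Chernoff bound give
\[
\eps_{\mathrm{prop}}(k,n;s)\le\Pbb(\mathrm{Bin}(k,\alpha)<n)\le e^{-n/4}.
\]
We have $\sigma'^2n\ge C_1\lambda/81$, while
$\log k+\log^2(1/\sigma')\le C\lambda+\log C_1$. So for large $C_1$, condition
\eqref{eq:threshold} holds and Theorem~\ref{thm:local} gives
$\eps_{\mathrm{loc}}(s)\le\delta/L$ at every valid nonterminal state reached.

As in \citep{source}, sound actions reach a terminal state within $L$ steps, and
a union bound over the first failing step gives failure probability at most
$\delta$. The protocol makes at most $Lk$ proposals and
$O(Lr(k/\sigma'^2+n^2))$ comparisons, which are the stated bounds.
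\end{proof}

\subsection{Resource Limits and Judge Memory}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The task.}
An action consists of a name and a hidden bit. At every state, each proposer call
returns a new name with an independent bit, equal to $1$ with probability
$\alpha$. States are sequences of at most $L$ actions. A state is valid if all
its bits are $1$, and its rank is then $L$ minus its length. The verifier accepts
exactly the valid states of length $L$.

Each candidate has an integer \emph{score}, initially zero. On each of the first
$r$ calls on a pair, the judge \emph{inspects} the member with the lower score,
taking the newer one in a tie. The inspected candidate wins with probability
$\frac12+\sigma$ if its bit is $1$, and with probability $\frac12-\sigma$
otherwise. Its score rises by one if it wins and falls by one if it loses. The
opponent's score is unchanged. Later calls on the pair repeat the last verdict.

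Assumption~\ref{ass:cover} holds for every $n$. Assumption~\ref{ass:edge} holds
whichever member of a sound--unsound pair is inspected.

Put $\theta=(1+2\sigma)/(1-2\sigma)$, so that $4\sigma\le\log\theta\le5\sigma$.
The protocol's transcript determines all scores, and the likelihood of each
inspection involves one bit. Given the transcript, the bits are therefore
independent. A candidate of score $x$ has posterior probability $\pi$ of bit $1$,
where
\[
\frac{\pi}{1-\pi}=\frac{\alpha}{1-\alpha}\,\theta^x .
\]
Let $x_*\ge1$ be the least score at which these odds are at least one. Put
\[
m=\left\lfloor\frac{\log(L/(16\delta))}{6\log\theta}\right\rfloor .
\]
Since $\delta\le10^{-5}$, we have $m\ge1$, $m\ge1/(7\sigma)$ and
$m\ge\ell/(120\sigma)$. For $0\le i<L$, let $N_i(x)$ count the candidates,
proposed at states of length $i$, whose score ever reaches $x$.

\emph{Step 1: many steps need a high score.}
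A candidate of score below $x_*+6m$ has $1-\pi\ge\theta^{-6m}/2\ge8\delta/L$. If
at least $L/2$ actions of the output are of this kind, the failure probability
given the transcript is at least $1-e^{-4\delta}\ge2\delta$. The same bound holds
if no path of length $L$ is output. Together these cases have probability at most
$1/2$. Hence
\begin{equation}\label{eq:high}
\sum_i\Pbb\bigl(N_i(x_*+6m)\ge1\bigr)\ge L/4 .
\end{equation}

\emph{Step 2: one high score requires many fairly high scores.}
Fix $i$. With $c_1=10^{-7}$, define
\[
n_j=\frac{c_1m}{r\sigma}4^{-j},\qquad \Delta_j=\lceil m(3/4)^j\rceil,\qquad
x_0=x_*+m,\qquad x_{j+1}=x_j+\Delta_j .
\]
Let $J\ge0$ be the first index with $n_J<1$. Since $n_0\le m^2<4^m$, we have
$J\le m$. Therefore $x_J\le x_0+4m+J\le x_*+6m$.

A candidate can be inspected at a score of at least $x_j$ only against an
opponent whose score is also at least $x_j$. Each opponent serves at most $r$
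times. So if $N_i(x_j)\le n_j$, each candidate proposed at length $i$ has at most
$t_j=rn_j$ such inspections.

Consider any one of the first $\lfloor n_j\rfloor$ of these candidates to reach
$x_j$. List the score increments from its first $\lfloor t_j\rfloor$ inspections
at scores of at least $x_j$, completing the list with fictitious inspections if
necessary. Given its bit and the history when it first reached $x_j$, these
increments are independent signs with mean $\pm2\sigma$. Call the candidate
\emph{fast} if some consecutive block of the list has sum $\Delta_j$. Let $S_t$
be the centered partial sums. A fast candidate has
$\Delta_j\le2\max_t|S_t|+2\sigma t_j$, and Doob's inequality gives
$\Ebb\max_t|S_t|\le2\sqrt{t_j}$. By Markov's inequality and $1/\sigma\le7m$, it
is fast with probability at most
\[
q_j=\frac{4\sqrt{t_j}+2\sigma t_j}{\Delta_j}
\le\bigl(4\sqrt{7c_1}+2c_1\bigr)(2/3)^j .
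\]

On the event $N_i(x_j)\le n_j$, every candidate counted in $N_i(x_{j+1})$ is
fast. Indeed, take the block between its first visit to $x_{j+1}$ and its last
preceding visit to $x_j$. Another application of Markov's inequality gives
\[
\Pbb\bigl(N_i(x_j)\le n_j,\ N_i(x_{j+1})>n_{j+1}\bigr)\le\frac{n_jq_j}{n_{j+1}}=4q_j .
\]
If $N_i(x_0)\le n_0$ and $N_i(x_J)\ge1>n_J$, one of these events occurs for some
$j<J$. Their total probability is at most $4\sum_jq_j\le1/8$. Combining this with
\eqref{eq:high} gives $\sum_i\Pbb(N_i(x_0)>n_0)\ge L/8$. Thus the total number
$Z=\sum_iN_i(x_0)$ of candidates that reach $x_0$ satisfies
\begin{equation}\label{eq:many}
\Ebb Z\ge\frac{Ln_0}{8}\ge c\,\frac{L\ell}{r\sigma^2}.
\end{equation}

\emph{Step 3: the cost of reaching $x_0$.}
Follow each candidate's posterior $\pi$, and freeze it when the score first
reaches $x_0$. It is a martingale started at $\alpha$. When frozen, it satisfies
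$\pi\ge1/2$ and $1-\pi\le\theta^{-m}$. Each new proposal thus reaches $x_0$ with
conditional probability at most $2\alpha$. Hence
$\Ebb Z\le2\alpha\,\Ebb[\#\text{proposals}]$, and \eqref{eq:many} gives the first
bound.

For comparisons, let $\varphi(u)=u-1-\log u\ge0$, and give each candidate the
potential
\[
\Psi(\pi)=\varphi\Bigl(\frac\pi\alpha\Bigr)+\varphi\Bigl(\frac{1-\pi}{1-\alpha}\Bigr).
\]
A new candidate has potential zero. Consider an inspection of an unfrozen
candidate. Let $\nu$ be the law of its outcome given the transcript, and let
$\nu_1,\nu_0$ be the laws given its bit. By Bayes' rule and the martingale
property, the expected increase in $\Psi$ is
\[
\mathrm{KL}(\nu\|\nu_1)+\mathrm{KL}(\nu\|\nu_0)
\le2\cdot\frac{(4\sigma)^2}{1-4\sigma^2}\le44\sigma^2,
\]
where each divergence is bounded by the corresponding $\chi^2$ divergence.

We have $\varphi(u)\ge u/7$ for $u\ge2$, and $\varphi(u)\ge\log(1/u)-1$ always. A
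frozen candidate therefore has
\[
\Psi\ge\frac1{14\alpha}+\max\{4\sigma m-2,\,0\}\ge c\,(\alpha^{-1}+\ell).
\]
Each comparison inspects at most one candidate. Sum the potentials after any
finite number of calls, take expectations, and let that number tend to infinity.
By monotone convergence,
\[
c\,(\alpha^{-1}+\ell)\,\Ebb Z\le44\sigma^2\,\Ebb[\#\text{comparisons}].
\]
Now \eqref{eq:many} gives the second bound.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:stateless}}

\begin{proof}
Keep the first two stages and the deletion in the third. By Step~5 of the proof
of Theorem~\ref{thm:local}, they make $O((k+nK)/\sigma^2)$ comparisons. The table
now determines the margins that the third stage would compute. Evaluate these
margins one candidate at a time, in uniformly random order, and return the first
candidate whose margin is at least $-\sigma N_2/4$. By \eqref{eq:margin}, the
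error bound is unchanged.

The margins sum to zero and are at most $N_2$. The fraction $f$ of candidates
that pass therefore satisfies $0\le fN_2-(1-f)\sigma N_2/4$, so $f\ge\sigma/5$.
The order is independent of the table, so at most $5/\sigma$ margins are
evaluated in expectation. Each takes at most $n$ comparisons.
\end{proof}

\end{document}
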